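\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Minimax Precision Matrix Estimation from Adversarially Perturbed Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a $d$-dimensional Gaussian precision matrix from $n$ samples, each of which an adversary may move by $\eps$ in $\ell_p$-norm. The convergence and model selection theorem of Xie (2026) for adversarially perturbed estimation covers only $\eps=0$. It requires an incoherence condition and $n\gtrsim s^2\log d$, where $s$ is the row sparsity. We extend its conclusions to perturbed samples and remove both requirements, using an estimator built from convex adversarial training problems. We then determine the optimal dependence on $\eps$. For bounded spectrum, $s\le d^{1/3}$ and $s\le(n/\log d)^{1-\xi}$ with any fixed $\xi>0$, the minimax entrywise error is of order
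\[
\sqrt{\frac{\log d}{n}}+\frac{s\log d}{n}+\frac{\eta}{\sqrt{\log(e+n\eta^2/\log d)}},
\qquad \eta=\eps s^{(1/2-1/p)_+},
\]
and is attained by convex programming. In particular, consistency is possible for perturbations of any fixed size. We also obtain the minimax rate without a degree bound, and upper and lower bounds on the sample size for sign recovery.
\end{abstract}

\section{Introduction}\label{sec:intro}

The precision matrix of a Gaussian vector is the inverse of its covariance matrix, and its nonzero off-diagonal entries mark the pairs of variables that interact directly. Estimating these entries and their signs is the basic task of graphical modeling.

Let $x^1,\dots,x^n$ be independent draws from $\mathcal N(0,\Sigma)$ on $\R^d$, and let $\Theta=\Sigma^{-1}$ have at most $s$ nonzero entries in each row. \citet{xie} brought adversarial training to this problem by evaluating each term of the likelihood at the worst point of a ball of radius $\delta$ around the sample. For the $\ell_\infty$-ball this maximization is intractable, and the high-dimensional theory concerns the surrogate
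\begin{equation}\label{surrogate}
\widetilde C\in\argmin_{C\succ0}\Big\{-\log\det C+\mathrm{tr}(\bar AC)+\sum_{i\ne j}\hat\lambda_{ij}|C_{ij}|\Big\},
\qquad \hat\lambda_{ij}=\delta(\hat\omega_i+\hat\omega_j)+\delta^2 .
\end{equation}
Here $\bar A$ is the sample second-moment matrix and $\hat\omega_i$ is the mean absolute value of variable $i$. Theorem 3.4 of that paper shows that $\widetilde C$ has entrywise error of order $\sqrt{\log d/n}$, selects no false edge, and recovers the signs of large entries. It assumes a scale-adaptive incoherence condition and $n\gtrsim s^2\log d$. It also assumes clean samples: the adversary enters the objective but never changes the data.

We let the adversary change the data. The observations are
\begin{equation}\label{attack}
z^t=x^t+\Delta^t,\qquad \|\Delta^t\|_p\le\eps,\qquad t=1,\dots,n,
\end{equation}
where the $\Delta^t$ may depend on $\Sigma$ and on all the clean samples. Any such rule is called an \emph{attack}. Rounding is an example with $p=\infty$. The setting of \citet{xie} is $\eps=0$.

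Our first result, Theorem~\ref{thm:main}, gives an entrywise error bound, absence of false edges and sign recovery under \eqref{attack}. It needs no incoherence condition and no degree bound, and it does not involve the ratio of the largest to the smallest variance. At $\eps=0$ it yields, for our estimator, every conclusion of the theorem of \citet{xie} up to universal constants. The estimator has to change: even on a well-conditioned and perfectly incoherent model, \eqref{surrogate} cannot recover the signs without an error of order $s(\eps+\sqrt{\log d/n})$, whatever $\delta$ is.

Our second result, Theorem~\ref{thm:sparse}, is the minimax rate displayed in the abstract. For $p=\infty$, the earlier bounds described below charge $\eps s$ for the attack. The optimal charge is $\eps\sqrt s$ divided by the square root of a logarithm. The logarithm appears because a bounded perturbation changes the largest observations by only a small fraction of their size. Our estimator therefore measures scale on the upper tail of each projection of the data. Table~\ref{tab} in Section~\ref{sec:minimax} collects the rates.

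\subsection{Related Work}

\textit{\textbf{Adversarial Training and Perturbed Data}}:

Adversarial training \citep{goodfellow} of a linear model produces a dual-norm penalty \citep{xu,ribeiro}, and we use this identity. \citet{rosenbaum} study sparse regression when every entry of the design is perturbed by at most $\eps$. For a coefficient vector $\beta$, the perturbation contributes $\eps\|\beta\|_1$ to their sup-norm bound if all correlations between covariates are below $1/(3s)$. Under a restricted eigenvalue condition their bound is larger by $\sqrt s$. \citet{liuloh} and \citet{chao} develop minimax theory for Wasserstein contamination. For covariance estimation with a budget on the average displacement, the former obtain the rate $\sqrt{d/n}+\eps$. Two other models are random measurement error with known covariance \citep{lohwainwright} and gross corruption of a fraction of the cells \citep{lohtan}. Neither contains \eqref{attack}.

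\medskip\noindent\textit{\textbf{Precision Matrix Estimation}}:

The analysis of \citet{xie} builds on \citet{ravikumar}. On clean data, other estimators are known to avoid incoherence. With $M=\|\Theta\|_\infty$, suitably tuned CLIME has entrywise error at most $4M^2\|\bar A-\Sigma\|_{\max}$ \citep{clime}. Since this bound is deterministic, it applies under \eqref{attack}. It gives $M^2(\eps+\sqrt{\log d/n})$ for bounded variances and $\eps\le1$, and $M^2$ can be of order $s$ under bounded spectrum. \citet{aclime} improve the dependence on $M$ for clean data. \citet{ren} prove the clean minimax rate $\sqrt{\log d/n}+s\log d/n$ by estimating entries from regression residuals. Graph recovery from clean data without condition number bounds is studied by \citet{misra} and \citet{kelner}.

We claim no novelty for the rates at $\eps=0$. To our knowledge, the optimal rates for $\eps>0$ are new. Our estimator combines the residual-based viewpoint of \citet{ren} with the polarization device of \citet{gk}. The capped $\ell_1$ measure of sparsity and the clean case of Lemma~\ref{lem:star} also follow \citet{ren}.

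\subsection{Notations and Definitions}

Throughout, $d\ge3$, $1\le p\le\infty$ and $1/p+1/q=1$. The $n\times d$ matrices $X$ and $Z$ have rows $x^t$ and $z^t$. For a matrix, $\|\cdot\|_{\max}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\rm op}$ are the largest absolute entry, the largest absolute row sum and the spectral norm. We write $\Theta_i=\Theta e_i$, $\sigma_i=\sqrt{\Sigma_{ii}}$ and $S=\{(i,j):\Theta_{ij}\ne0\}$. Recall that $\sigma_i^2\Theta_{ii}\ge1$. For $b\in\R^d$, let $\|b\|_\Sigma=\sqrt{b^\top\Sigma b}$ and $\|b\|_\sigma=\sum_l\sigma_l|b_l|$, so that $\|b\|_\Sigma\le\|b\|_\sigma$. The map $\soft_\lambda(y)=\sign(y)(|y|-\lambda)_+$ acts coordinatewise. The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants unless stated otherwise. Finally,
\[
\rho=\sqrt{\frac{\log d}{n}},\qquad
\Phi(w,\eta)=w+\frac{\eta}{\sqrt{\log(e+\eta/w)}}\quad(w>0,\ \eta\ge0).
\]
The function $\Phi$ is increasing in each argument and homogeneous of degree one.

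\subsection{Organization of this Paper}

Section~\ref{sec:est} defines the estimator. Section~\ref{sec:cons} states its guarantees and compares them with those of the surrogate. Section~\ref{sec:minimax} gives the minimax rates, and Section~\ref{sec:dis} describes what remains open. The longer proofs are in the appendix.

\section{Adversarially Perturbed Estimation by Polarization}\label{sec:est}

This section constructs the estimator and shows that it is tractable.

\subsection{Formulation}

We first estimate the quadratic form $Q(v)=v^\top\Theta v$. By the Cauchy--Schwarz inequality,
\[
Q(v)^{-1/2}=\min_{v^\top b=1}\|b\|_\Sigma ,
\]
and the minimizer is $\Theta v/Q(v)$. We need an empirical version of $\|b\|_\Sigma$ that resists attacks.

For $1\le k\le n$ and $y\in\R^n$, let $T_k(y)$ be the average of the $k$ largest values among $|y_1|,\dots,|y_n|$. This is a norm, with $T_k(y)\le\|y\|_\infty$ and $T_k(y)\le\|y\|_2/\sqrt k$. Let $\mu_k=\E T_k(g)$ for $g\sim\mathcal N(0,I_n)$. Fix $\tau>2$ and set
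\[
f(b)=\frac{T_k(Zb)}{\mu_k},\qquad \hat\sigma_l=f(e_l),\qquad \delta=C_0\sqrt{\frac{\tau\log d}{k}},
\]
where $C_0$ is the universal constant of Lemma~\ref{lem:dev}. We train against the perturbation set
\[
\mathcal D=\big\{\Delta'+\Delta'':\ \|\Delta'\|_p\le2\eps,\ \ |\Delta''_l|\le4\delta\hat\sigma_l\text{ for all }l\big\}.
\]
Its first part covers the attack, and its second part covers the sampling error. Define
\begin{equation}\label{minmax}
\hat b(v)\in\argmin_{v^\top b=1}\ \max_{u^1,\dots,u^n\in\mathcal D}T_k\Big(\big(b^\top(z^t+u^t)\big)_{t\le n}\Big),
\qquad \widehat Q(v)=f\big(\hat b(v)\big)^{-2}.
\end{equation}
The estimator has diagonal $\widehat C_{ii}=\widehat Q(e_i)$. For $i<j$, put
\begin{equation}\label{polar}
\widehat C_{ij}=\widehat C_{ji}=\tfrac12\sqrt{\widehat C_{ii}\widehat C_{jj}}\,\big(\widehat Q(v_+)-\widehat Q(v_-)\big),
\qquad v_\pm=\widehat C_{ii}^{-1/2}e_i\pm\tfrac12\widehat C_{jj}^{-1/2}e_j .
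\end{equation}
For $\zeta>0$, let $\widehat C^\zeta$ be obtained by setting to zero the off-diagonal entries with $|\widehat C_{ij}|\le\zeta(\widehat C_{ii}\widehat C_{jj})^{1/2}$. All these quantities are well defined on the event of Theorem~\ref{thm:main}. If one of them is undefined, return the identity matrix.

\subsection{Tractable Reformulation}

The inner maximum in \eqref{minmax} has a closed form, so no surrogate is needed.

\begin{proposition}[Convex Reformulation]\label{prop:convex}
Problem \eqref{minmax} has the same minimizers as
\begin{equation}\label{convex}
\min_{v^\top b=1}\big\{f(b)+2\bar\eps\|b\|_q+4\bar\delta\|b\|_{\hat\sigma}\big\},
\qquad \bar\eps=\eps/\mu_k,\quad\bar\delta=\delta/\mu_k .
\end{equation}
This is a convex program, and a linear program when $p\in\{1,\infty\}$.
\end{proposition}

\begin{proof}
Since $\mathcal D$ is symmetric, the largest value of $|b^\top(z^t+u^t)|$ is $|b^\top z^t|+2\eps\|b\|_q+4\delta\|b\|_{\hat\sigma}$. The norm $T_k$ is monotone in the absolute values, and adding a constant to all of them adds that constant to $T_k$. The last claim follows from $T_k(y)=\min_{a}\{a+k^{-1}\sum_t(|y_t|-a)_+\}$ \citep{ru}.
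\end{proof}

\section{High-dimensional Consistency}\label{sec:cons}

This section bounds the error of $\widehat C$ for a general covariance matrix.

\subsection{Convergence Rate and Model Selection}

Let $L$ be the reciprocal of the smallest eigenvalue of the correlation matrix. Define
\begin{equation}\label{ri}
r_i=\bar\delta+\bar\eps\,\frac{\|\Theta_i\|_q}{\sqrt{\Theta_{ii}}}
+\sum_{l=1}^d\min\Big\{\bar\delta\,\frac{\sigma_l|\Theta_{il}|}{\sqrt{\Theta_{ii}}},\ L\bar\delta^2\Big\},
\qquad r=\max_ir_i .
\end{equation}
With $m=\max_i\|\Theta_i\|_\sigma/\sqrt{\Theta_{ii}}$, the sum is at most $\min\{m\bar\delta,\,sL\bar\delta^2\}$.

\begin{theorem}[Consistency under Attack]\label{thm:main}
There are universal constants $c_1,C_1>0$ with the following property. Let $\Sigma\succ0$, $\eps\ge0$, $\tau>2$ and $1\le k\le n$, and suppose $r\le c_1$. With probability at least $1-d^{2-\tau}$, simultaneously for all attacks and all $i,j$,
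\[
|\widehat C_{ij}-\Theta_{ij}|\le C_1(r_i+r_j)\sqrt{\Theta_{ii}\Theta_{jj}} .
\]
On the same event, every $\zeta\ge4C_1r$ gives
\[
\widehat C^\zeta_{S^c}=0,\qquad |\widehat C^\zeta_{ij}-\Theta_{ij}|\le2\zeta\sqrt{\Theta_{ii}\Theta_{jj}} .
\]
In particular, $\sign(\widehat C^\zeta_{ij})=\sign(\Theta_{ij})$ whenever $|\Theta_{ij}|>2\zeta\sqrt{\Theta_{ii}\Theta_{jj}}$.
\end{theorem}

A smaller $k$ weakens the attack, because $\mu_k$ grows, and it increases the sampling error. The two effects are balanced by
\[
k(w,\eta)=\big\lceil n\min\{1,w/\eta\}\big\rceil,\qquad k(w,0)=n .
\]

\begin{corollary}[Choice of the Tail Size]\label{cor:tune}
Let $w\ge\sqrt\tau\rho+\min\{m\sqrt\tau\rho,\,sL\tau\rho^2\}$ and $\eta\ge\eps\max_i\|\Theta_i\|_q/\sqrt{\Theta_{ii}}$. If $\Phi(w,\eta)\le1/2$ and $k=k(w,\eta)$, then $r\lesssim\Phi(w,\eta)$.
\end{corollary}

\subsection{Comparison with the $\ell_\infty$-perturbed Surrogate}

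Following \citet{xie}, let $\Gamma=\Sigma\otimes\Sigma$, $\kappa_\Gamma=\|(\Gamma_{SS})^{-1}\|_\infty$, $\kappa_\Sigma=\|\Sigma\|_\infty$ and $A=\Gamma_{S^cS}(\Gamma_{SS})^{-1}$. The scale-adaptive incoherence condition is
\[
\psi^*=\max_{a\in S^c}\sum_{b\in S}|A_{ab}|\frac{\lambda^*_b}{\lambda^*_a}\le1-\alpha,
\]
where $\lambda^*$ is the population version of the weights in \eqref{surrogate}, with zero diagonal. The theorem of \citet{xie} assumes this condition and, among other bounds, $n\ge36\kappa_\Gamma^4\kappa_\Sigma^6B^2s^2\log d$ for a quantity $B\gtrsim\sigma_{\max}^2\sqrt\tau$. Its error bound is $2\kappa_\Gamma B\rho$.

Put $K=\sigma_{\max}^2\kappa_\Gamma\kappa_\Sigma$. Since $\|\Gamma_{SS}\|_\infty\le\kappa_\Sigma^2$, we have $\kappa_\Gamma\kappa_\Sigma^2\ge1$. The sample size condition above therefore implies $n\gtrsim K^2s^2\tau\log d$.

\begin{corollary}[Clean Samples]\label{cor:clean}
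Let $\eps=0$ and $k=n$. No incoherence condition is assumed.
\begin{enumerate}
\item[(a)] If $n\ge CK^2\tau\log d$, then Theorem~\ref{thm:main} applies with $r\lesssim K\sqrt\tau\rho$, whatever $s$ is.
\item[(b)] If $n\ge CK^2s^2\tau\log d$, then it applies with $\zeta=C'\sqrt\tau\rho$ for a universal $C'$. On its event, $\widehat C^\zeta\succ0$ and $\|\widehat C^\zeta-\Theta\|_{\max}\lesssim\kappa_\Gamma\sigma_{\max}^2\sqrt\tau\rho\lesssim\kappa_\Gamma B\rho$.
\end{enumerate}
\end{corollary}

Part (b) gives the conclusions of the earlier theorem, with tuning parameters that do not depend on $\Sigma$. The next result shows that the gain cannot come from a better analysis of \eqref{surrogate}. Let $\U(s)$ be the class of precision matrices with eigenvalues in $[1/2,2]$ and at most $s$ nonzero entries per row.

\begin{proposition}[Limit of the Surrogate]\label{prop:surrogate}
Let $p=\infty$, $C\le s\le d/2$, $n\ge C\log d$ and $0\le\eps\le1/20$. There are an attack and a matrix $\Theta\in\U(s)$, with $\psi^*=0$ and all nonzero entries at least $1/(70\sqrt s)$ in absolute value, such that the following holds with probability at least $3/4$. For every $\delta>0$, the solution of \eqref{surrogate} computed from $Z$ satisfies
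\[
\sign(\widetilde C)\ne\sign(\Theta)\qquad\text{or}\qquad\|\widetilde C-\Theta\|_{\max}\ge c\,s(\rho+\eps).
\]
\end{proposition}

Thus, even on clean data, the surrogate needs $n\gg s^2\log d$ to be both entrywise consistent and sign consistent on this model.

\section{Minimax Optimality}\label{sec:minimax}

This section determines the best possible dependence on the perturbation. We take $\tau=3$ and assume that $d$ exceeds a universal constant. We call $R$ the \emph{minimax rate} over a class if both of the following hold.
\begin{enumerate}
\item[(i)] An estimator computed from $O(d^2)$ convex programs has $\|\cdot\|_{\max}$-error at most $CR$ with probability at least $1-3/d$, for every matrix in the class and every attack.
\item[(ii)] For every estimator, some matrix in the class and some attack force an error of at least $cR$ with probability at least $1/4$.
\end{enumerate}
Estimators may depend on $p$, $\eps$ and the parameters of the class. For the class $\U(s)$ we write
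\[
\eta=\eps s^{(1/2-1/p)_+}.
\]

\begin{theorem}[Minimax Rate for Sparse Matrices]\label{thm:sparse}
Fix $\xi\in(0,1)$ and let $3\le s\le\min\{d^{1/3},(n/\log d)^{1-\xi}\}$. The minimax rate over $\U(s)$ is
\[
R=s\rho^2+\Phi(\rho,\eta),
\]
provided that $R\le c$. The constants depend only on $\xi$. The lower bound remains true if the class is restricted by $\psi^*\le1/2$.
\end{theorem}

The estimator $\widehat C$ attains this rate when $n\ge s^2\log d$ or $\eta\ge\sqrt s\rho$. In the remaining case we fit a direction on one half of the data and evaluate $f$ on the other half. The two halves are not independent, because the adversary sees both. The proof shows that an attack cannot move the fitted direction far enough to exploit this.

The next theorem places no bound on the degree.

\begin{theorem}[Minimax Rate without a Degree Bound]\label{thm:dense}
Let $p=\infty$, $4\le D\le M$, $d\ge n^3$ and $M\Phi(\rho,\eps)\le c$. Over the class defined by $\max_i\Sigma_{ii}\le2$, $\max_i\Theta_{ii}\le D$ and $\|\Theta\|_\infty\le M$, the minimax rate is $M\sqrt D\,\Phi(\rho,\eps)$.
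\end{theorem}

The constraint on the diagonal is vacuous when $D=M$. The rate is then $M^{3/2}\Phi(\rho,\eps)$, compared with the CLIME bound $M^2(\rho+\eps)$.

For model selection, let $\U(s,\theta)$ consist of the matrices in $\U(s)$ whose nonzero entries are at least $\theta$ in absolute value.

\begin{theorem}[Sample Size for Sign Recovery]\label{thm:sign}
Let $3\le s\le d^{1/3}$ and $0<\theta\le c/\sqrt s$. If
\[
n\ge C\big(\theta^{-2}+s\theta^{-1}\big)\exp(C\eta^2/\theta^2)\log d,
\]
then for suitable $k$ and $\zeta$ we have $\sign(\widehat C^\zeta)=\sign(\Theta)$ with probability at least $1-1/d$, for every $\Theta\in\U(s,\theta)$ and every attack. If
\[
n\le c\,\theta^{-2}\exp(c\eta^2/\theta^2)\log d,
\]
then every estimator of $\sign(\Theta)$ fails with probability at least $1/2$, for some $\Theta\in\U(s,\theta)$ and some attack.
\end{theorem}

The two bounds agree, up to the values of the constants, when $\theta\le1/s$ or $\eta^2\ge\theta^2\log s$. An attack with $\eta\lesssim\theta$ changes them by only a constant factor. A larger attack never makes recovery impossible, but its cost is exponential in $\eta^2/\theta^2$.

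\citet{xie} also suggests studying feature-wise perturbations. For attacks of that type the logarithmic gain disappears.

\begin{proposition}[Feature-wise Perturbation]\label{prop:feature}
Replace the constraint in \eqref{attack} by $n^{-1}\sum_t(\Delta^t_l)^2\le\eps^2$ for each $l$. For $3\le s\le d^{1/3}$, the minimax rate over $\U(s)$ is $\rho+s\rho^2+\eps\sqrt s$, provided that this quantity is at most $c$.
\end{proposition}

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
\hline
Class & Perturbation & Minimax rate\\\hline
$\U(s)$ & sample-wise, $1\le p\le2$ & $s\rho^2+\Phi(\rho,\eps)$\\
$\U(s)$ & sample-wise, $2\le p\le\infty$ & $s\rho^2+\Phi(\rho,\eps s^{1/2-1/p})$\\
$\U(s)$ & feature-wise & $s\rho^2+\rho+\eps\sqrt s$\\
$\|\Theta\|_\infty\le M$, $\Sigma_{ii}\le2$ & sample-wise, $p=\infty$ & $M^{3/2}\Phi(\rho,\eps)$\\\hline
\end{tabular}
\caption{Minimax Entrywise Rates, under the Conditions Stated in Section~\ref{sec:minimax}}\label{tab}
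\end{table}

\section{Discussion}\label{sec:dis}

The logarithmic gain uses the exact Gaussian tail through $\mu_k$, and we make no claim for other distributions. The choice of $k$ and $\zeta$ uses $\eps$ and bounds on the class parameters. Adaptation to these quantities is left open.

Two gaps remain. First, Theorem~\ref{thm:sparse} excludes $s=(n/\log d)^{1-o(1)}$. Theorem~\ref{thm:main} still gives the upper bound $\Phi(\rho+s\rho^2,\eta)$ there, but we do not know the exact rate. Second, the bounds in Theorem~\ref{thm:sign} differ by a factor $s\theta$ when $\theta\gg1/s$ and the attack is small.

\appendix

\section{Proof of Theorem \ref{thm:main}}

We start with a uniform deviation bound for the clean data.

\begin{lemma}[Deviation Inequality]\label{lem:dev}
Let $F$ be a norm on $\R^n$ with $F\le\|\cdot\|_2/\sqrt k$, and let $\mu=\E F(g)$ for $g\sim\mathcal N(0,I_n)$. Let $V\subset\R^d$ be a fixed subspace of dimension at most two. With probability at least $1-d^{-\tau}$, for all $b\in\R^d$ and $b_0\in V$,
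\[
\big|F(Xb)-\mu\|b\|_\Sigma\big|\le C_0\sqrt{\tau\log d/k}\,\big(\|b_0\|_\Sigma+\|b-b_0\|_\sigma\big).
\]
\end{lemma}

\begin{proof}
Write $X=G\Sigma^{1/2}$, where $G$ has independent standard normal entries. We use the general matrix deviation inequality \citep[Theorem 11.1.5]{vershynin}. For a positive-homogeneous subadditive $F$ with $F\le\beta\|\cdot\|_2$ and any $T\subset\R^d$, it states that
\[
\E\sup_{y\in T}|F(Gy)-\E F(Gy)|\le C\beta\,\E\sup_{y\in T}|\langle g',y\rangle|,\qquad g'\sim\mathcal N(0,I_d).
\]
Take $T=\{\Sigma^{1/2}(b_0+h):b_0\in V,\ \|b_0\|_\Sigma\le1,\ \|h\|_\sigma\le1\}$. This is the sum of a unit ball of dimension at most two and the convex hull of $2d$ unit vectors. The last expectation is therefore at most $\sqrt2+\sqrt{2\log(2d)}$. The supremum on the left is a $(2/\sqrt k)$-Lipschitz function of $G$. By Gaussian concentration, it is at most $C_0\sqrt{\tau\log d/k}$ with probability at least $1-d^{-\tau}$. Since $\E F(Xb)=\mu\|b\|_\Sigma$, homogeneity gives the claim.
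\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply the lemma to $F=T_k$ and $V=\mathrm{span}(\Theta_i,\Theta_j)$ for all $i\le j$. The resulting event depends only on $X$ and has probability at least $1-d^{2-\tau}$. Every attack satisfies
\begin{equation}\label{attackbound}
|T_k(Zb)-T_k(Xb)|\le T_k\big((Z-X)b\big)\le\eps\|b\|_q .
\end{equation}
Hence, on this event, for all $b$ and all $b_0$ in any of these subspaces,
\begin{equation}\label{dev}
\big|f(b)-\|b\|_\Sigma\big|\le\bar\delta\big(\|b_0\|_\Sigma+\|b-b_0\|_\sigma\big)+\bar\eps\|b\|_q .
\end{equation}
The rest of the proof is deterministic and has four steps.

\medskip\noindent\textbf{Step 1: marginal scales.}
Take $b=e_l$ and $b_0=0$ in \eqref{dev}. Since $1/\sigma_l\le\sqrt{\Theta_{ll}}\le\|\Theta_l\|_q/\sqrt{\Theta_{ll}}$, we get
\[
|\hat\sigma_l/\sigma_l-1|\le\bar\delta+\bar\eps/\sigma_l\le r_l\le1/2 .
\]

\noindent\textbf{Step 2: quadratic forms.}
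Fix $i\le j$ and put $\varrho=r_i+r_j$. Let $v=\alpha e_i+\beta e_j\ne0$ satisfy
\begin{equation}\label{balanced}
|\alpha|\sqrt{\Theta_{ii}}+|\beta|\sqrt{\Theta_{jj}}\le5\sqrt{Q(v)} .
\end{equation}
We show that $|\widehat Q(v)/Q(v)-1|\lesssim\varrho$. By homogeneity, assume $Q(v)=1$. Then $b^*=\Theta v$ is feasible in \eqref{convex} and $\|b^*\|_\Sigma=1$. Write $\hat b=\hat b(v)$, $h=\hat b-b^*$ and $y=\|\hat b\|_\Sigma-1$. As $h^\top\Sigma b^*=h^\top v=0$, we have $y\ge0$ and $\|h\|_\Sigma^2=y^2+2y$.

Let $J$ be the set of $l$ for which the minimum in \eqref{ri} equals $L\bar\delta^2$ in row $i$ or in row $j$. By \eqref{ri} and \eqref{balanced},
\[
L\bar\delta^2|J|\le\varrho,\qquad \bar\delta\|b^*_{J^c}\|_\sigma\le5\varrho,\qquad\bar\eps\|b^*\|_q\le5\varrho .
\]
The definition of $L$ gives $\sum_l\sigma_l^2h_l^2\le L\|h\|_\Sigma^2$. By the Cauchy--Schwarz inequality,
\[
\bar\delta\|h_J\|_\sigma\le\sqrt\varrho\,\|h\|_\Sigma\le\sqrt\varrho\,\big(y+\sqrt{2y}\big).
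\]
Applying \eqref{dev} with $b_0=b^*$ gives
\[
f(\hat b)\ge1+y-\bar\delta-\bar\delta\|h\|_\sigma-\bar\eps\|\hat b\|_q,\qquad f(b^*)\le1+\bar\delta+\bar\eps\|b^*\|_q .
\]
The triangle inequality and Step 1 give
\[
\|\hat b\|_{\hat\sigma}-\|b^*\|_{\hat\sigma}\ge\|h\|_{\hat\sigma}-2\|h_J\|_{\hat\sigma}-2\|b^*_{J^c}\|_{\hat\sigma}
\ge\tfrac12\|h\|_\sigma-3\|h_J\|_\sigma-3\|b^*_{J^c}\|_\sigma .
\]
The objective in \eqref{convex} is no larger at $\hat b$ than at $b^*$. Therefore
\begin{align*}
y+\bar\delta\|h\|_\sigma+\bar\eps\|\hat b\|_q
&\le2\bar\delta+3\bar\eps\|b^*\|_q+12\bar\delta\|b^*_{J^c}\|_\sigma+12\bar\delta\|h_J\|_\sigma\\
&\le77\varrho+12\sqrt\varrho\,y+12\sqrt{2\varrho y}.
\end{align*}
For small $c_1$ we have $12\sqrt\varrho\le1/4$. Also $12\sqrt{2\varrho y}\le y/4+288\varrho$. Thus
\[
y/2+\bar\delta\|h\|_\sigma+\bar\eps\|\hat b\|_q\le365\varrho .
\]
Using \eqref{dev} once more gives $|f(\hat b)-1|\le731\varrho$, which proves the claim for small $c_1$.

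\medskip\noindent\textbf{Step 3: polarization.}
Step 2 with $j=i$ and $v=e_i$ gives $|\widehat C_{ii}/\Theta_{ii}-1|\lesssim r_i$. For small $c_1$, all the ratios $(\Theta_{ii}/\widehat C_{ii})^{1/2}$ lie in $[0.9,1.1]$. The triangle inequality for the norm $\sqrt Q$ then gives $0.35\le\sqrt{Q(v_\pm)}\le1.65$. The left side of \eqref{balanced} is at most $1.65$, so $v_\pm$ satisfy \eqref{balanced}. Replacing $\widehat Q$ by $Q$ in \eqref{polar} gives exactly $\Theta_{ij}$. The entrywise bound now follows from Step 2.

\medskip\noindent\textbf{Step 4: support and signs.}
Put $\pi_{ij}=\sqrt{\Theta_{ii}\Theta_{jj}}$. We have $|\widehat C_{ij}-\Theta_{ij}|\le\zeta\pi_{ij}/2$, and the threshold for this entry lies between $\zeta\pi_{ij}/2$ and $3\zeta\pi_{ij}/2$. So every entry with $\Theta_{ij}=0$ is removed, and every removed entry has $|\Theta_{ij}|\le2\zeta\pi_{ij}$. The remaining claims follow.
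\end{proof}

\section{Proofs of Corollaries \ref{cor:tune} and \ref{cor:clean}}

\begin{lemma}[Tail Size]\label{lem:tune}
We have $\mu_k\gtrsim\sqrt{\log(en/k)}$. If $w\ge n^{-1/2}$ and $\Phi(w,\eta)\le1/2$, then $\eta\le1/w$, and $k=k(w,\eta)$ satisfies
\[
\frac{(n/k)w+\eta}{\mu_k}\lesssim\Phi(w,\eta).
\]
\end{lemma}

\begin{proof}
Form $k$ disjoint groups of $\lfloor n/k\rfloor$ coordinates. Then $T_k(g)$ is at least the average of the largest absolute values in the groups. Each of these has mean at least $c\sqrt{\log(2\lfloor n/k\rfloor)}$, which gives the first claim.

If $\eta>1/w\ge2$, then $\Phi(w,\eta)\ge\eta/\sqrt{\log(e+\eta^2)}\ge1$, a contradiction. So $\eta\le1/w\le nw$. When $\eta\le w$ we have $k=n$ and the bound is immediate. Otherwise $nw/\eta\le k\le2nw/\eta$. Then $(n/k)w\le\eta$ and $\mu_k^2\gtrsim\log(e+\eta/w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tune}]
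Since $\mu_k\gtrsim1$ and $n/k\ge1$, we have $\bar\delta\lesssim(n/k)\sqrt\tau\rho/\mu_k$ and $\bar\delta^2\lesssim(n/k)\tau\rho^2/\mu_k$. Hence $r\lesssim((n/k)w+\eta)/\mu_k$, and Lemma~\ref{lem:tune} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clean}]
A matrix $H$ supported on $S$ satisfies $H_S=(\Gamma_{SS})^{-1}(\Sigma H\Sigma)_S$. Taking $H=\Theta$ gives $\|\Theta\|_{\max}\le\kappa_\Gamma\sigma_{\max}^2$. Next take $H=e_i\Theta_i^\top$, for which $\Sigma H\Sigma=\Sigma e_ie_i^\top$. The symmetric matrix $(\Gamma_{SS})^{-1}$ has $\ell_1$ operator norm $\kappa_\Gamma$, so $\|\Theta_i\|_1\le\kappa_\Gamma\kappa_\Sigma$. Each of $1$, $m$ and $L$ is at most $\sigma_{\max}^2\|\Theta\|_\infty$, and hence at most $K$. Therefore
\[
r\lesssim\sqrt\tau\rho+\min\{K\sqrt\tau\rho,\ sK\tau\rho^2\}.
\]
This proves (a), and gives $r\lesssim\sqrt\tau\rho$ in case (b). The error bound in (b) follows from the bound on $\|\Theta\|_{\max}$. Finally, $\widehat C^\zeta-\Theta$ is symmetric and supported on $S$, so
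\[
\|\widehat C^\zeta-\Theta\|_{\rm op}\le s\|\widehat C^\zeta-\Theta\|_{\max}\lesssim sK\sqrt\tau\rho/\kappa_\Sigma .
\]
For large $C$ this is smaller than $1/\kappa_\Sigma\le\lambda_{\min}(\Theta)$.
\end{proof}

\section{Proof of Proposition \ref{prop:surrogate}}

\begin{proof}
\textbf{Step 1: the model.}
Let $\ell=7^j$ be the largest power of $7$ below $s$. Index $\ell$ variables by $\mathbb F_7^j$, and define $H_{ab}=6$ if $\langle a,b\rangle=0$ and $H_{ab}=-1$ otherwise. Then $H_{ab}=\sum_{t=1}^6\exp(2\pi\mathrm it\langle a,b\rangle/7)$. Each of these six matrices is $\sqrt\ell$ times a unitary matrix, so $\|H\|_{\rm op}\le6\sqrt\ell$. Add a variable indexed by $*$. With $\theta=1/(70\sqrt\ell)$, let $\Theta$ have the diagonal block
\[
I+\theta\begin{pmatrix}0&\mathbf 1^\top\\ \mathbf 1&H\end{pmatrix}
\]
on these $\ell+1$ variables. The other variables, at least $d/2$ in number, are independent standard normals, which we call isolated.

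We have $\|\Theta-I\|_{\rm op}\le1/10$, so $\Theta\in\U(s)$. Every connected component of the graph is complete. Hence $\Gamma_{S^cS}=0$ and $\psi^*=0$. Fix an isolated variable $o$. The attack adds $\eps\sign(x^t_o)$ to every other isolated variable.

\medskip\noindent\textbf{Step 2: a likely event.}
Let $u$ be the column of $\Theta$ indexed by $*$. With probability at least $3/4$,
\[
\tfrac12\le\hat\omega_l\le1\ \text{ for all }l,\qquad u^\top\bar Au\le1+\frac7{\sqrt n},\qquad
\max_{l\ne o\text{ isolated}}\bar A_{ol}\ge\frac{\rho+\eps}2 .
\]
The first bound follows from Gaussian concentration, since $\E|x_l|\in[0.76,0.85]$ and $\eps\le1/20$. The second is Chebyshev's inequality, since $nu^\top\bar Au\sim\chi^2_n$. For the third, write $\bar A_{ol}=\eps\hat\omega_o+g_l\|Xe_o\|_2/n$ with independent standard normals $g_l$. Here $\|Xe_o\|_2\ge\sqrt n\,\hat\omega_o$, and $\max_lg_l\ge\sqrt{\log d}$ with probability tending to one as $d$ grows.

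\medskip\noindent\textbf{Step 3: the bias.}
Suppose $\sign(\widetilde C)=\sign(\Theta)$, and put $\lambda=\delta+\delta^2$. All the weights $\hat\lambda_{ij}$ lie in $[\lambda,2\lambda]$. The optimality condition for \eqref{surrogate} is $\widetilde C^{-1}=\bar A+P$, where $P$ has zero diagonal, $|P_{ij}|\le\hat\lambda_{ij}$, and $P_{ij}=\hat\lambda_{ij}\sign(\Theta_{ij})$ on edges. Since $(\widetilde C^{-1})_{ol}=0$ for $l\ne o$, Step 2 gives $\lambda\ge(\rho+\eps)/4$.

At most $\ell^2/7+\ell$ entries of $H$ are positive. So at least $6\ell^2/7-2\ell$ of its off-diagonal entries are negative. For large $\ell$, this gives
\[
u^\top Pu\le\lambda\big(4\theta\ell+4\theta^2\ell-\tfrac47\theta^2\ell^2\big)\le-c\lambda\ell .
\]
Expanding $(u-\widetilde Ce_*)^\top\widetilde C^{-1}(u-\widetilde Ce_*)\ge0$ and using $u_*=\Theta_{**}=1$, we obtain
\[
\widetilde C_{**}-\Theta_{**}\ge1-u^\top\bar Au-u^\top Pu\ge c\lambda\ell-7/\sqrt n .
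\]
Since $\ell\ge s/7$, $\rho\ge1/\sqrt n$ and $s\ge C$, the right side is at least $c's(\rho+\eps)$.
\end{proof}

\section{Proofs of the Upper Bounds in Section \ref{sec:minimax}}

On $\U(s)$ we have $L\le4$ and $\eps\|\Theta_i\|_q/\sqrt{\Theta_{ii}}\le3\eta$. Consequently
\begin{equation}\label{rsparse}
r\lesssim\frac1{\mu_k}\Big(\sqrt{\frac{\log d}k}+\frac{s\log d}k+\eta\Big).
\end{equation}

\begin{proof}[Upper bound in Theorem~\ref{thm:sparse}]
Put $u=\sqrt s\rho$, which is small, and $w=\rho+\sqrt u\,(u^2+\eta)$.

\medskip\noindent\textbf{Step 1: reduction.}
We check that $\Phi(w,\eta)\lesssim\xi^{-1/2}R$. We have $\Phi(w,\eta)\le3\Phi(w',\eta)$, where $w'=\max\{\rho,u^{5/2},\sqrt u\,\eta\}$. The case $w'=\rho$ is clear. If $w'=u^{5/2}$, then $\eta\le u^2$ and $\Phi(w',\eta)\le2u^2$. If $w'=\sqrt u\,\eta$, then $\Phi(w',\eta)\lesssim\eta/\sqrt{\log(e+u^{-1/2})}$. In this case we use $u\le\rho^\xi$, which is the assumption on $s$, and $\eta\le1/\rho$ from Lemma~\ref{lem:tune}. They give
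\[
\log(e+\eta/\rho)\le\log(e+u^{-2/\xi})\le(4/\xi)\log(e+u^{-1/2}),
\]
as required.

It is therefore enough to attain the error $u^2+\Phi(w,\eta)$. If $\eta\ge u$, then $\rho+s\rho^2\le w$. By \eqref{rsparse}, Lemma~\ref{lem:tune} and Theorem~\ref{thm:main}, the estimator $\widehat C$ with $k=k(w,\eta)$ suffices. From now on, assume $\eta<u$.

\medskip\noindent\textbf{Step 2: the estimator.}
Split the sample into two parts of size $n'=\lfloor n/2\rfloor$. Denote their observed matrices by $Z_1,Z_2$ and their clean matrices by $X_1,X_2$. For the rest of this proof, $T_k$, $\mu_k$ and $k=k(w,\eta)$ refer to the sample size $n'$. Let $\langle\cdot,\cdot\rangle_{n'}$ be the Euclidean inner product divided by $n'$, with norm $\|\cdot\|_{n'}$. For each of the $d^2$ vectors $v=e_i$ and $v=e_i\pm e_j$ with $i<j$, compute
\[
\hat b\in\argmin_{v^\top b=1}\big\{\|Z_1b\|_{n'}^2+C_2\rho\|b\|_1\big\},\qquad
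\bar b=\soft_\rho(\hat b),\qquad
\check Q(v)=\Big(\frac{\mu_k\,v^\top\bar b}{T_k(Z_2\bar b)}\Big)^2 .
\]
The universal constant $C_2$ is fixed below. Estimate $\Theta_{ii}$ by $\check Q(e_i)$ and $\Theta_{ij}$ by $(\check Q(e_i+e_j)-\check Q(e_i-e_j))/4$. It suffices to bound $|\check Q(v)-Q(v)|$.

Let $b^\circ$ be the minimizer of least Euclidean norm in the same program with $X_1$ in place of $Z_1$, and let $\bar b^\circ=\soft_\rho(b^\circ)$. These two vectors are independent of $X_2$.

\medskip\noindent\textbf{Step 3: accuracy of the direction.}
Define $\|b\|_{(s)}=\|b\|_2+\|b\|_1/\sqrt s$. Then $\eps\|b\|_q\le\eta\|b\|_{(s)}$. This is clear for $q\ge2$, and follows from H\"older's inequality for $q\le2$. We have $Q(v)\in[1/2,4]$. The vector $b^*=\Theta v/Q(v)$ has at most $2s$ nonzero entries, and $\|b^*\|_{(s)}\lesssim1$.

With probability at least $1-2/d$, for all $b$ and all $d^2$ vectors $v$,
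\begin{equation}\label{firsthalf}
\big|\|X_1b\|_{n'}-\|b\|_\Sigma\big|\lesssim\rho\|b\|_1\le u\|b\|_{(s)},\qquad
\big\|(X_1^\top X_1/n'-\Sigma)b^*\big\|_\infty\lesssim\rho .
\end{equation}
The first bound is Lemma~\ref{lem:dev} with $F=\|\cdot\|_{n'}$ and $V=\{0\}$, for which $1-1/n'\le\mu\le1$. The second is Bernstein's inequality for products of Gaussians, with a union bound. Since $\|(Z_1-X_1)b\|_{n'}\le\eta\|b\|_{(s)}$, the symmetric bilinear form $\mathcal E(b,b')=\langle Z_1b,Z_1b'\rangle_{n'}-\langle X_1b,X_1b'\rangle_{n'}$ satisfies
\begin{equation}\label{bilinear}
|\mathcal E(b,b')|\lesssim\eta\|b\|_{(s)}\|b'\|_{(s)} .
\end{equation}

Let $h=\hat b-b^*$, so that $h^\top\Sigma b^*=0$. By \eqref{firsthalf}, \eqref{bilinear} and $\eta<u$, we have $|\langle Z_1h,Z_1b^*\rangle_{n'}|\le C_3u\|h\|_{(s)}$, where $C_3$ does not depend on $C_2$. Sparsity of $b^*$ gives
\[
\rho\big(\|b^*\|_1-\|\hat b\|_1\big)\le\rho\big(2\sqrt{2s}\|h\|_2-\|h\|_1\big)\le u\big(4\|h\|_2-\|h\|_{(s)}\big).
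\]
Take $C_2=4C_3$. Comparing the objective at $\hat b$ and at $b^*$ yields
\[
\|Z_1h\|_{n'}^2+\tfrac12C_2u\|h\|_{(s)}\le4C_2u\|h\|_2 .
\]
Thus $\|h\|_{(s)}\le8\|h\|_2$. For small $u$, it follows that $\|Z_1h\|_{n'}\ge\|h\|_2/\sqrt2-Cu\|h\|_{(s)}\ge\|h\|_2/2$. Substituting back gives $\|h\|_2\le16C_2u$. The same argument applies to $b^\circ$. Hence
\begin{equation}\label{accuracy}
\|\hat b-b^*\|_{(s)}+\|b^\circ-b^*\|_{(s)}\lesssim u .
\end{equation}

\noindent\textbf{Step 4: stability under attack.}
Let $g=\hat b-b^\circ$. By first-order optimality of $b^\circ$, the clean objective at $\hat b$ exceeds its value at $b^\circ$ by at least $\|X_1g\|_{n'}^2$. The observed objective is no larger at $\hat b$ than at $b^\circ$. The two objectives differ by $\mathcal E(b,b)$, so \eqref{bilinear} and \eqref{accuracy} give
\[
\|X_1g\|_{n'}^2\le|\mathcal E(g,\hat b+b^\circ)|\lesssim\eta u .
\]
By \eqref{firsthalf} and \eqref{accuracy}, $\|g\|_2\lesssim\sqrt{\eta u}+u^2$.

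The vector $\bar b$ has at most $2s+\|h\|_1/\rho\lesssim s$ nonzero entries, and the same is true of $\bar b^\circ$. Soft thresholding is $1$-Lipschitz, and it moves $b^*$ by at most $\sqrt{2s}\rho$ in Euclidean norm. Therefore
\begin{equation}\label{stable}
\|\bar b-b^*\|_2\lesssim u,\qquad\|\bar b\|_{(s)}\lesssim1,\qquad
\rho\|\bar b-\bar b^\circ\|_1\lesssim u\|g\|_2\lesssim\sqrt u\,(u^2+\eta).
\end{equation}
The last inequality uses $2u\sqrt\eta\le u^2+\eta$.

\medskip\noindent\textbf{Step 5: evaluation.}
Condition on $X_1$ and apply Lemma~\ref{lem:dev} to $X_2$, with $F=T_k$ and $V=\mathrm{span}(\bar b^\circ)$. This succeeds for all $v$ with probability at least $1-1/d$. The lemma is uniform in $b$, so we may take $b=\bar b$ even though $\bar b$ can depend on $X_2$. With $b_0=\bar b^\circ$, the bounds \eqref{attackbound} and \eqref{stable} and Lemma~\ref{lem:tune} give
\[
\Big|\frac{T_k(Z_2\bar b)}{\mu_k}-\|\bar b\|_\Sigma\Big|\lesssim\frac{\sqrt{n'/k}\;w+\eta}{\mu_k}\lesssim\Phi(w,\eta).
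\]
By \eqref{stable}, $v^\top\bar b=1+O(u)$. The vector $b'=\bar b/(v^\top\bar b)$ satisfies $v^\top b'=1$ and $\|b'-b^*\|_2\lesssim u$. By orthogonality,
\[
\|b'\|_\Sigma^2=\|b^*\|_\Sigma^2+\|b'-b^*\|_\Sigma^2=Q(v)^{-1}+O(u^2).
\]
Hence $|\check Q(v)-Q(v)|\lesssim u^2+\Phi(w,\eta)$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:dense}]
Take $k=k(\rho,\eps)$. Lemma~\ref{lem:tune} gives $\bar\delta+\bar\eps\lesssim\Phi(\rho,\eps)$. Use the first term of each minimum in \eqref{ri}. Since $1/2\le\Theta_{ii}\le M$, we get $r_i\lesssim M\Phi(\rho,\eps)/\sqrt{\Theta_{ii}}$, and so $r\le c_1$. Theorem~\ref{thm:main} bounds the error in entry $(i,j)$ by $CM\Phi(\rho,\eps)(\sqrt{\Theta_{ii}}+\sqrt{\Theta_{jj}})$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:sign}]
Take $k=\lceil C'(\theta^{-2}+s\theta^{-1})\log d\rceil$ with $C'$ large. For $C$ large enough, $n/k\ge\exp(C'\eta^2/\theta^2)$. By \eqref{rsparse} and Lemma~\ref{lem:tune}, $r\lesssim\theta/\sqrt{C'}$. Apply Theorem~\ref{thm:main} with $\zeta=\theta/5$, and note that $2\zeta\sqrt{\Theta_{ii}\Theta_{jj}}<\theta$.
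\end{proof}

\begin{proof}[Upper bound in Proposition~\ref{prop:feature}]
Take $k=n$ and $q=1$. A feature-wise attack satisfies $T_n((Z-X)b)\le\|(Z-X)b\|_2/\sqrt n\le\eps\|b\|_1$. This is \eqref{attackbound}, which is the only property of the attack used in Theorem~\ref{thm:main}. Now apply \eqref{rsparse} with $\eta=\eps\sqrt s$.
\end{proof}

\section{Proofs of the Lower Bounds in Section \ref{sec:minimax}}

In both constructions the adversary erases a linear dependence on one variable, except where that variable is large. We use two elementary bounds. First, for $Y\sim\mathcal N(0,\sigma^2)$ and the standard normal density $\varphi$,
\begin{equation}\label{softtail}
\E\soft_\lambda(Y)^2=2\sigma^2\int_0^\infty y^2\varphi(y+\lambda/\sigma)\,dy\le\sigma^2e^{-\lambda^2/(2\sigma^2)} .
\end{equation}
Second, for any $\eta\ge0$ and $0<a\le\Phi(\rho,\eta)/16$,
\begin{equation}\label{small}
na^2\exp\Big(-\frac{\eta^2}{16a^2}\Big)\le\frac{\log d}{64}.
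\end{equation}
This is clear if $a\le\rho/8$. Otherwise $a\le\eta/(8\sqrt{\log(e+\eta/\rho)})$, and the left side is at most $n\eta^2(e+\eta/\rho)^{-4}/64\le n\rho^2/64$.

\begin{lemma}[Hidden Sign Flip]\label{lem:flip}
Let $3\le s\le d^{1/3}$ and $\eta=\eps s^{(1/2-1/p)_+}$. Let $0<a\le1/64$ satisfy \eqref{small}, and put $\theta=a/64$. There is a family in $\U(s,\min\{\theta,1/(64\sqrt s)\})$, with an attack for each member, that has the following properties. Its members have distinct sign patterns and pairwise $\|\cdot\|_{\max}$-distance at least $2\theta$. Every rule for identifying the member has average error probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $\ell=s-2$ if $p\ge2$, and $\ell=1$ otherwise. Consider a block with two hubs, indexed by $1$ and $2$, and $\ell$ leaves. Let $u$ equal $\ell^{-1/2}$ on the leaves and zero on the hubs. Then $\eta\|u\|_p\le2\eps$. With $\beta=1/32$, define
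\begin{align*}
\Omega&=I+\beta\big((e_1+e_2)u^\top+u(e_1+e_2)^\top\big)+\theta(e_1e_2^\top+e_2e_1^\top),\\
\Omega'&=(I-ae_2u^\top)\,\Omega\,(I-aue_2^\top).
\end{align*}
If $y\sim\mathcal N(0,\Omega^{-1})$, then $x=y+ay_2u$ has precision matrix $\Omega'$. Since $\Omega u=u+\beta(e_1+e_2)$, the matrix $\Omega'$ differs from $\Omega$ only in its second row and column, where
\[
\Omega'_{12}=\theta-a\beta=-\theta,\qquad\Omega'_{22}=1-2a\beta+a^2,\qquad\Omega'_{l2}=(\beta-a)/\sqrt\ell\ \text{ for each leaf }l .
\]
Both matrices are within $1/10$ of $I$ in spectral norm.

Take $N=\lfloor d/s\rfloor\ge\sqrt d$ diagonal blocks equal to $\Omega$, padded with an identity block. Let $P_0$ be the law of $n$ clean samples from this model. The $j$th member of the family replaces block $j$ by $\Omega'$. The claims about the class, the signs and the distances follow from the entries above.

Put $\lambda=\eta/(2a)$. The attack subtracts $a(x_2-\soft_\lambda(x_2))u$ from block $j$ of each sample. Its size is at most $a\lambda\|u\|_p\le\eps$. The observed block is $y+a\soft_\lambda(y_2)u$. Given $y_2$, this is a mean shift of the conditional Gaussian law of $y$, and $u^\top\Omega u=1$. Since $\mathrm{Var}(y_2)\le2$, the bounds \eqref{softtail} and \eqref{small} show that the observed law $P_j$ satisfies
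\[
\mathrm{KL}(P_j\|P_0)=\frac{na^2}2\,\E\soft_\lambda(y_2)^2\le na^2e^{-\lambda^2/4}\le\frac{\log d}{64}.
\]
By Fano's inequality, the average error probability is at least $1-(\frac1{64}\log d+\log2)/\log N$. This is at least $1/2$ for large $d$.
\end{proof}

\begin{lemma}[Hidden Star]\label{lem:star}
Let $1\le\ell\le d^{1/3}$ and $\gamma=\Phi(\rho,\eps)/16$. For $J\subset\{2,\dots,d\}$ with $|J|=\ell$, let $\Theta^J$ be the precision matrix of $x=y+\gamma y_1\mathbf 1_J$, where $y\sim\mathcal N(0,I)$. Thus $\Theta^J_{11}=1+\ell\gamma^2$, $\Theta^J_{1l}=\Theta^J_{l1}=-\gamma$ for $l\in J$, and the other entries agree with $I$. There are a prior on $J$ and $\ell_\infty$-attacks of size $\eps$, which leave the first variable unchanged, such that the law of the observations is within total variation distance $1/2$ of $\mathcal N(0,I)^{\otimes n}$.
\end{lemma}

\begin{proof}
Put $\lambda=\eps/\gamma$. The attack subtracts $\gamma(x_1-\soft_\lambda(x_1))\mathbf 1_J$, which leaves $y+\gamma\soft_\lambda(y_1)\mathbf 1_J$. Form $\ell$ disjoint groups of $N=\lfloor(d-1)/\ell\rfloor\ge d/(2\ell)$ indices in $\{2,\dots,d\}$. Let $J$ contain one uniformly chosen index from each group.

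The first column of the data has the same law under both hypotheses. Condition on it, and put $W=\gamma^2\sum_t\soft_\lambda(y_1^t)^2$. The conditional likelihood ratios for $J$ and $J'$ have inner product $\exp(W|J\cap J'|)$ under the null. The conditional $\chi^2$-divergence of the mixture is therefore
\[
\Big(1+\frac{e^W-1}N\Big)^\ell-1\le\exp\big(2\ell^2e^W/d\big)-1 .
\]
By \eqref{softtail}, and \eqref{small} with $\eta=\eps$ and $a=\gamma$, we have $\E W\le(\log d)/64$. So $W\le(\log d)/4$ with probability at least $15/16$. On that event the divergence is at most $\exp(2d^{-1/12})-1$. The total variation distance is thus at most $1/16+o(1)$ as $d\to\infty$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:sparse}]
Lemma~\ref{lem:flip} with $a=\Phi(\rho,\eta)/16$ forces an error of at least $\Phi(\rho,\eta)/1024$ with probability at least $1/2$. Next use Lemma~\ref{lem:star} with $\eps=0$ and $\ell=s-1$. Since $s\rho^2\le c$, the matrices $I$ and $\Theta^J$ belong to $\U(s)$. Their $(1,1)$ entries differ by $(s-1)\rho^2/256$, and any test between $I$ and the mixture has error probabilities summing to at least $1/2$. So half of this difference is incurred with probability at least $1/4$. The larger of the two lower bounds is at least $cR$.

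It remains to check incoherence for these matrices. Let $H$ be supported on $S$ and put $Y=\Sigma H\Sigma$. Then $Y_{S^c}=AY_S$, and $Y_S$ can be arbitrary. If $l$ and $l'$ lie in different components, then $Y_{ll'}=0$. Every other pair in $S^c$ consists of two leaves of one component. For a leaf, $\Theta_l-e_l$ is supported on the hubs and has $\ell_1$-norm at most $1/16$. Each hub is adjacent to all the other vertices of its component. Hence $0=H_{ll'}=\Theta_l^\top Y\Theta_{l'}$ gives
\[
|Y_{ll'}|\le\big(\tfrac18+\tfrac1{256}\big)\|Y_S\|_{\max}.
\]
Thus $\|A\|_\infty\le1/4$, and $\psi^*\le(\sigma_{\max}/\sigma_{\min})\|A\|_\infty\le1/2$.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:dense}]
Use Lemma~\ref{lem:star} with $\ell=\lfloor M/(\gamma\sqrt D)\rfloor\ge M/(2\gamma\sqrt D)$. Since $M\Phi(\rho,\eps)\le1$, we have $\ell\gamma^2\le1$ and $\ell\le8/\rho^2\le n\le d^{1/3}$. Under both hypotheses, divide the first variable by $\sqrt D/2\ge1$. This changes neither the size of the attacks nor the total variation distance.

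After rescaling, all variances are at most $2$ and all diagonal precision entries are at most $D/2$. The first absolute row sum is at most $D/2+\ell\gamma\sqrt D/2\le M$, and the others are at most $1+\gamma\sqrt D/2\le M$. So all the models lie in the class. The $(1,1)$ entries under the two hypotheses differ by $D\ell\gamma^2/4\ge M\sqrt D\,\gamma/8$. The testing argument of the previous proof gives the claim.
\end{proof}

\begin{proof}[Lower bound in Theorem~\ref{thm:sign}]
Take $a=64\theta$. For small $c$ we have $a\le1/64$ and $\theta\le1/(64\sqrt s)$, and the bound on $n$ implies \eqref{small}. Apply Lemma~\ref{lem:flip}.
\end{proof}

\begin{proof}[Lower bound in Proposition~\ref{prop:feature}]
The lower bound in Theorem~\ref{thm:sparse} did not use $s\le(n/\log d)^{1-\xi}$. Its case $\eps=0$ gives the terms $\rho+s\rho^2$.

For the last term, take a single block from the proof of Lemma~\ref{lem:flip}, with $\ell=s-2$, $a=\eps\sqrt s/8$ and $\theta=a/64$. Under $\Omega$, use no attack. Under $\Omega'$, subtract $ax_2^tu$ from every sample if $n^{-1}\sum_t(x_2^t)^2\le16$, and do nothing otherwise. Each feature moves by at most $4a/\sqrt\ell\le\eps$ in root mean square. By Markov's inequality, the two observed laws are within total variation distance $1/8$. Their $(1,2)$ entries differ by $2\theta=\eps\sqrt s/256$, and the same testing argument applies.
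\end{proof}

\end{document}
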